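\documentclass{llncs}
\usepackage{times,amsmath,amssymb}
\usepackage[boxed,linesnumbered]{algorithm2e}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\renewenvironment{proof}[1][]{\begin{trivlist}
\item[\hspace{\labelsep}{\bf\noindent Proof#1:\/}]}{\qed\end{trivlist}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hel}{hel}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{From One Cluster to Many in Property Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A robust form of Helly's theorem shows that containment in one translate of a
convex body can be tested from a small sample. There is no Helly theorem for
two translates. We show that the step from one cluster to $k$ clusters
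nevertheless needs no geometry. Take any family of shapes for which containment
of a weighted point set in \emph{one} shape can be tested at distance $\epsilon$
from $m$ samples. Then containment in $k$ shapes can be tested at distance
$2\epsilon$ from $\tilde O(km^2/\epsilon)$ samples, and the least fraction of
outliers can be estimated within $\epsilon+\gamma$ from
$\tilde O(km^2/\gamma^2)$ samples.

More generally, take any property of distributions on a finite domain $\Omega$
that is testable at distance $\epsilon$ from $m$ samples. The distance to
mixtures of $k$ of its members can then be estimated within $\epsilon+\gamma$
from $\tilde O(km^2\log|\Omega|/\gamma^2)$ samples, and the exponents of $k$,
$m$ and $\log|\Omega|$ are optimal. So for fixed $\gamma$, and up to logarithmic
factors, tolerant testing is at most quadratically harder than testing for every
such property, whether or not it is label-invariant. All bounds concern the
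number of samples, not the running time.
\end{abstract}

\section{Introduction}
Let $S$ be a large set of points and let $\G$ be a family of shapes, for example
the translates of an object in $\mathbb{R}^d$. We would like to know whether $k$
shapes can cover $S$, while reading only a few random points of $S$. For a
proximity parameter $\epsilon$, an \emph{$\epsilon$-tester} for
$(k,\G)$-clustering has to tell apart, with probability at least $2/3$, the
following two cases:
\begin{itemize}
\item some $k$ shapes cover $S$,
\item every choice of $k$ shapes misses more than an $\epsilon$ fraction of $S$.
\end{itemize}
We allow repeated points, so the input is in effect a finitely supported
distribution $\mu$. We write $\out_k(\mu)$ for the least mass that $k$ shapes
leave uncovered, and $\hat X$ for the empirical distribution of a sample $X$.

Chakraborty, Pratap, Roy and Saraf~\cite{CPRS} obtained a tester for $k=1$ and
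translates of a symmetric convex body from the fractional Helly theorem. They
asked whether this approach extends to $k>1$, where Helly's theorem fails. They
gave an extension that depends on a conjecture, and an unconditional one for
bounded objects when $\epsilon$ is close to $1$.

We prove that the extension is always possible. The only hypothesis is that some
tester for one cluster exists, and it may have two-sided error. Throughout,
$0<\epsilon,\gamma\le1$, $C$ is a sufficiently large absolute constant, and
$\tilde O$ hides factors polylogarithmic in $k$, $m$, $1/\epsilon$ and $1/\gamma$.

\begin{theorem}\label{thm:cluster}
Let $\G$ be any family of shapes such that $(1,\G)$-clustering has an
$\epsilon$-tester with $m$ samples. Let $X$ be a sample of $n$ points from $\mu$.
\begin{itemize}
\item[(a)] If $n\ge Ckm^2\epsilon^{-1}\ln^2(2km/\epsilon)$, then checking whether
$k$ shapes cover $X$ is a $2\epsilon$-tester for $(k,\G)$-clustering, with
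one-sided error.
\item[(b)] If $n\ge Ckm^2\gamma^{-2}\ln^2(2km/\gamma)$, then
$|\out_k(\hat X)-\out_k(\mu)|\le\epsilon+\gamma$ with probability at least $2/3$.
\end{itemize}
\end{theorem}

On a finite domain, such as the points with coordinates of bounded precision,
the clusters can also be found.

\begin{theorem}\label{thm:find}
In the setting of Theorem~\ref{thm:cluster}, suppose that all points come from a
known finite set $\Omega$ with $|\Omega|\ge2$. Then
$O(km^2\gamma^{-2}\ln^2|\Omega|)$ samples suffice to find, with probability at
least $2/3$, $k$ shapes that leave mass at most $\out_k(\mu)+2\epsilon+\gamma$
uncovered.
\end{theorem}

\textbf{Connection to Distribution Testing:}
An input is covered by $k$ shapes exactly when it is a mixture of $k$
distributions, each lying in one shape. Our method applies to an arbitrary set
$\PP$ of distributions. Let $\PP_k$ be the set of mixtures of $k$ members of
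$\PP$, and let $\dist$ denote total variation distance.

\begin{theorem}\label{thm:general}
Let $\PP$ be any property of finitely supported distributions on a set $\Omega$
that has an $\epsilon$-tester with $m$ samples.
\begin{itemize}
\item[(a)] $\PP_k$ has an $(\epsilon+\gamma)$-tester with
$O(km^2\gamma^{-2}\ln^2(2km/\gamma))$ samples.
\item[(b)] Let $\Omega$ be finite, and let $X$ be a sample from $\mu$ of size
\[
n\ge Ckm^2\gamma^{-2}\bigl(\ln|\Omega|+\ln^2(2km/\gamma)\bigr).
\]
Then $|\dist(\hat X,\PP_k)-\dist(\mu,\PP_k)|\le\epsilon+\gamma$ with probability
at least $2/3$.
\end{itemize}
\end{theorem}

For $k=1$, part (b) bounds the cost of distance estimation, and hence of tolerant
testing~\cite{PRR}, by the square of the cost of testing, up to logarithmic
factors and the dependence on $\gamma$. One estimator achieves this for every
property: the distance from the empirical distribution to the property.

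The exponents of $k$, $m$ and $\ln|\Omega|$ in Theorems~\ref{thm:cluster}
and~\ref{thm:general} cannot be lowered, whatever dependence on $\epsilon$ and
$\gamma$ is allowed. This follows by taking $\ell$ large in the next result.

\begin{theorem}\label{thm:lower}
Fix an integer $\ell\ge2$.
\begin{itemize}
\item[(a)] For every even $k$ and every $N\ge1$ there is a family $\G$ with the
following properties. For every $\epsilon$, $(1,\G)$-clustering has an
$\epsilon$-tester with $O_{\ell,\epsilon}(\sqrt N)$ samples. Every
$\frac1{10\ell}$-tester for $(k,\G)$-clustering needs $\Omega((kN)^{1-1/\ell})$
samples.
\item[(b)] For all $k,N\ge1$ and $L\ge\ln(2kN)$ there is a property $\PP$, on a
domain with $\ln|\Omega|=\Theta_\ell(L)$, such that the following holds. For
every $\epsilon$, $\PP$ has an $\epsilon$-tester with $O_\epsilon(\sqrt N)$
samples. Estimating $\dist(\mu,\PP_k)$ within $\frac1{10\ell}$ needs
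$\Omega((kNL)^{1-1/\ell})$ samples.
\end{itemize}
\end{theorem}

The difficulty in the upper bounds is that shapes covering a sample may cover
almost nothing else. We therefore average the clusters of many different samples.
An average of clusters need not be close to a cluster. We show that, after
conditioning on a small amount of information, the given tester cannot notice the
averaging. The soundness of that tester then supplies the shapes.

\subsection{Other related work}
Alon, Dar, Parnas and Ron~\cite{ADPR} tested covering by $k$ Euclidean balls with
about $kd/\epsilon$ samples, using VC-dimension; lower bounds appear
in~\cite{BFH}. Czumaj and Sohler~\cite{CS} and Epstein and Silwal~\cite{ES} treat
problems whose solutions are determined by small bases, as happens for translates
of a convex body. For such problems these direct methods give better bounds than
Theorem~\ref{thm:cluster}. Our theorem assumes no bound on VC-dimension, basis
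size or Helly number.

Testability is known to imply estimability for dense graph
properties~\cite{FN}. It does not do so for general properties of strings with
query access~\cite{FF}. For distributions, uniformity shows a nearly quadratic
gap~\cite{VV}. The closest earlier result is due to Chakraborty, Fischer, Ghosh,
Mishra and Sen~\cite{CFGMS}. They proved an essentially quadratic upper bound for
label-invariant properties, and partial results for other properties. To our
knowledge, neither the general case nor a bound for mixtures was known.

Several ingredients of our proofs are borrowed. Removing correlations by
conditioning is known as wringing~\cite{Ahl}, pinning~\cite{Mon} or correlation
rounding~\cite{RT}, and Lemma~\ref{lem:average} is a variational form of this
idea. Bounding an averaged empirical distribution through relative entropy
follows Csisz\'ar~\cite{Csi}. Selecting one point from each of many pairs is the
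classical symmetrization device, used with information bounds in~\cite{SZ}.
Running a tester inside a sample of quadratic size appears in~\cite{GR}. The use
of certificates in Theorem~\ref{thm:lower}(b) is inspired by~\cite{FF}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} contains definitions and standard inequalities.
Section~\ref{sec:one} studies the inputs that a tester for one cluster accepts.
Section~\ref{sec:many} passes to $k$ clusters and gives the testers.
Section~\ref{sec:outliers} treats estimation and the search for clusters.
The lower bounds are proved in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}
\noindent\textbf{Distributions:} All distributions are finitely supported. The
domain $\Omega$ is an arbitrary set unless stated otherwise. A \emph{sample} is a
tuple of independent draws, and we use the same letter for its set of entries. A
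\emph{property} $\PP$ is a non-empty set of distributions, and
$\dist(\mu,\PP)=\inf_{\nu\in\PP}\dist(\mu,\nu)$.

\medskip\noindent\textbf{Mixtures:} $\PP_k$ consists of the distributions
$\sum_{j=1}^kw_j\nu_j$, where $\nu_j\in\PP$ and $w$ is a probability vector. For
arbitrary distributions $\nu_j$, convexity gives
\begin{equation}\label{eq:mix}
\dist\Bigl(\sum_jw_j\nu_j,\PP_k\Bigr)\le\sum_jw_j\dist(\nu_j,\PP).
\end{equation}

\noindent\textbf{Clustering:} A family of shapes is a non-empty family $\G$ of
non-empty subsets of $\Omega$. Its property $\PP$ consists of the distributions
supported in one shape. Then $\PP_k$ consists of those supported in a union of $k$
shapes. Conditioning $\mu$ on such a union shows that
$\dist(\mu,\PP_k)=\out_k(\mu)$.

\medskip\noindent\textbf{Piercing:} Let $\Omega$ be a class of non-empty sets. For
each point of their union, form the shape consisting of all sets that contain it.
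A subfamily is covered by $k$ of these shapes exactly when $k$ points pierce it.
So piercing is a special case of clustering.

\subsection{Property Testing}
An algorithm with $m\ge1$ samples is a function $T:\Omega^m\to[0,1]$ giving the
probability of acceptance. On input $\nu$ it accepts with probability
$\varphi(\nu)=\E_{Y\sim\nu^m}T(Y)$. It is an \emph{$\epsilon$-tester} for $\PP$ if
\begin{itemize}
\item $\nu\in\PP$ implies $\varphi(\nu)\ge2/3$, and
\item $\varphi(\nu)>1/3$ implies $\dist(\nu,\PP)\le\epsilon$.
\end{itemize}
The error is \emph{one-sided} if $\varphi=1$ on $\PP$. For clustering it is enough
that the two conditions hold for uniform distributions on finite multisets. They
then extend to all weights by continuity on each fixed support.

In Sections~\ref{sec:one}--\ref{sec:outliers} we fix $\PP$ and an
$\epsilon$-tester for it, with $m$ samples and acceptance probability $\varphi$.

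\subsection{Standard inequalities}
We write $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy,
with natural logarithms. The Hellinger metric is
$\hel(\sigma,\tau)=\|\sqrt\sigma-\sqrt\tau\|_2$. We use the following facts; see
\cite{BLM,PW}.
\begin{itemize}
\item[(F1)] $\dist\le\hel$, $\hel^2\le\KL$ and $2\dist^2\le\KL$. For every set $A$,
$|\sqrt{\sigma(A)}-\sqrt{\tau(A)}|\le\hel(\sigma,\tau)$.
\item[(F2)] $\dist$, $\hel^2$ and $\KL$ are jointly convex. They do not increase
when the same map is applied to both distributions.
\item[(F3)] If $\pi$ has marginals $\pi_l$ and $u$ is the product of distributions
$u_l$, then $\sum_l\KL(\pi_l\|u_l)\le\KL(\pi\|u)$.
\item[(F4)] For every event $A$, $\pi'(A)\ln(1/\pi(A))\le\KL(\pi'\|\pi)+\ln2$.
\item[(F5)] Suppose that changing one of $r$ independent variables changes a
function of them by at most $b$. Then its variance is at most $rb^2/2$
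(Efron--Stein).
\end{itemize}
We also record how the sample sizes will be used. For every $c>0$, a large enough
$C$ ensures that, for all $\Lambda\ge0$,
\begin{equation}\label{eq:size}
n\ge \frac{Ckm^2}{\gamma^2}\Bigl(\Lambda+\ln^2\frac{2km}\gamma\Bigr)
\quad\Longrightarrow\quad
\frac{km^2(\Lambda+\ln^2n)}n\le c\gamma^2 .
\end{equation}
Indeed, $\ln^2n/n$ decreases for $n\ge e^2$, and at the threshold we have
$\ln^2n=O(\ln^2C+\Lambda+\ln^2(2km/\gamma))$.

\section{Averaging and resampling for one cluster}\label{sec:one}
The set of inputs that a tester accepts is usually not convex. Our first lemma
says that any distribution over accepted inputs can be reweighted, at small cost,
so that its mean is accepted almost as often. For $k$ inputs at once, the cost
grows only linearly in $k$.

\begin{lem}\label{lem:average}
Let $V\subseteq\Omega$ have at most $N$ elements, where $N\ge2$, and let
$\delta>0$. Let $\pi$ be a distribution on a finite set of indices. For each index
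$s$, let $\nu_1^s,\dots,\nu_k^s$ be distributions on $V$ with
$\varphi(\nu_j^s)\ge a$. Then there is a distribution $\pi'$ on the support of
$\pi$ such that
\[
\KL(\pi'\|\pi)\le\frac{km^2\ln^2N}{4\delta^2}
\qquad\text{and}\qquad
\varphi\bigl(\E_{s\sim\pi'}\nu_j^s\bigr)\ge a-\delta\quad\text{for all }j.
\]
\end{lem}

\begin{proof}
Put $\lambda=m^2\ln N/(4\delta^2)$. For a distribution $\theta$ on the support of
$\pi$, let
\[
\Psi(\theta)=\KL(\theta\|\pi)+\lambda\sum_{i=1}^kH\bigl(\E_{s\sim\theta}\nu_i^s\bigr).
\]
This is a continuous function on a simplex, so it has a minimizer $\pi'$. We have
$\KL(\pi'\|\pi)\le\Psi(\pi')\le\Psi(\pi)\le\lambda k\ln N$, which is the first
claim.

Fix $j$ and write $\bar\nu=\E_{s\sim\pi'}\nu_j^s$. Draw $s\sim\pi'$, and then draw
$Y_1,\dots,Y_m$ independently from $\nu_j^s$. Each $Y_t$ has law $\bar\nu$. For
$0\le t<m$, let $\theta$ be the conditional law of $s$ given $Y_1,\dots,Y_t$. We
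compare the expectation of each term of $\Psi(\theta)$ with the same term of
$\Psi(\pi')$.
\begin{itemize}
\item The relative entropy increases by $I(s;Y_1,\dots,Y_t)\le t\ln N$.
\item The entropies with $i\ne j$ do not increase, by concavity.
\item The $j$-th entropy decreases by $I(Y_{t+1};Y_1,\dots,Y_t)$, because
$\E_{s\sim\theta}\nu_j^s$ is the conditional law of $Y_{t+1}$.
\end{itemize}
Since $\Psi(\theta)\ge\Psi(\pi')$ always holds, we get
$\lambda I(Y_{t+1};Y_1,\dots,Y_t)\le t\ln N$. Let $Q$ be the law of
$(Y_1,\dots,Y_m)$. By the chain rule,
\[
\KL(Q\|\bar\nu^m)=\sum_{t=0}^{m-1}I(Y_{t+1};Y_1,\dots,Y_t)
\le\frac{m^2\ln N}{2\lambda}=2\delta^2 .
\]
Hence $\dist(Q,\bar\nu^m)\le\delta$ by (F1). The mean of $T$ under $Q$ is
$\E_{s\sim\pi'}\varphi(\nu_j^s)\ge a$. Its mean under $\bar\nu^m$ is therefore at
least $a-\delta$.
\end{proof}

The second lemma allows us to replace any portion of an input by about $m^2$
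random points of that portion.

\begin{lem}\label{lem:resample}
Let $\nu=(1-q)\nu'+q\nu''$ be a mixture of two distributions. Let $Z$ be a sample
of $r$ points from $\nu''$, and put $\nu^*=(1-q)\nu'+q\hat Z$. Then
$\varphi(\nu^*)$ has mean at least $\varphi(\nu)-m^2/(2r)$ and variance at most
$m^2/(2r)$.
\end{lem}

\begin{proof}
To draw from $\nu^*$, choose a uniform index $i\le r$. With probability $q$ return
$Z_i$, and otherwise draw from $\nu'$. In $m$ draws, the indices are distinct
except with probability at most $m^2/(2r)$. Given distinct indices, and averaging
over $Z$, the draws are independent with law $\nu$. This proves the bound on the
mean. Changing one $Z_i$ moves $\nu^*$ by at most $1/r$, so it changes
$\varphi(\nu^*)$ by at most $m/r$. Now apply (F5).
\end{proof}

Call a non-empty subtuple $Z$ of a sample an \emph{accepted part} if
$\varphi(\hat Z)\ge1/2$. In the clustering problem, every part that lies in one
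shape is accepted.

\begin{lem}\label{lem:complete}
Draw a sample from $\sum_jw_j\nu_j$, where $\nu_1,\dots,\nu_k\in\PP$. Split it into
parts according to the component that produced each point. The expected number of
points outside accepted parts is at most $72km^2$.
\end{lem}

\begin{proof}
Condition on the sizes of the parts, and consider a part $Z$ of size $r\ge1$. If
$r\ge6m^2$, then Lemma~\ref{lem:resample} with $q=1$ gives
$\E\varphi(\hat Z)\ge7/12$. By Chebyshev's inequality, $Z$ fails to be accepted
with probability at most $72m^2/r$. The same bound is trivial for $r<6m^2$. So each
part contributes at most $72m^2$ to the expectation.
\end{proof}

\section{Robust Helly for more than one piercing}\label{sec:many}

\subsection{From a sample to the whole input}
Lemma~\ref{lem:average} depends on the size of $V$, so we do not apply it to the
whole input. We use it to pass from a sample to a sample of twice the size, and
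then repeat. During this process we keep track of acceptance probabilities. The
soundness of the tester, which costs $\epsilon$, is used only once, at the end.

\begin{lem}\label{lem:lift}
There is an absolute constant $C_0$ with the following property. Fix $n\ge2$,
$\eta\ge0$, $p>0$, a probability vector $w$ of length $k$, and a set
$B\subseteq\Omega$ with $|B|\le n$. Suppose that, with probability at least $p$, a
sample $X$ of $n$ points from $\mu$ admits distributions $\nu_1,\dots,\nu_k$ on
$X\cup B$ with
\[
\varphi(\nu_j)\ge\tfrac12\ \text{ for all }j,\qquad
\dist\Bigl(\hat X,\sum_jw_j\nu_j\Bigr)\le\eta .
\]
Then there is a distribution $\sigma$ with
\[
\dist(\sigma,\PP_k)\le\eta+\epsilon,\qquad
\hel(\mu,\sigma)\le C_0\sqrt{\frac{km^2\ln^2n+\ln(1/p)}n}.
\]
\end{lem}

\begin{proof}
For $i\ge0$ put
\[
n_i=2^in,\qquad \delta_i=\frac1{7(i+1)(i+2)},\qquad
K_i=\frac{km^2\ln^2(4n_i)}{4\delta_i^2}+\ln\frac{2^{i+1}}p,
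\]
\[
a_i=\frac12-\sum_{t<i}\delta_t,\qquad \rho_i=\sum_{t<i}\sqrt{K_t/n_t}.
\]
Call a tuple $X$ of $n_i$ points \emph{$i$-good} if there are distributions
$\nu_1,\dots,\nu_k$ on $X\cup B$ and a distribution $\sigma$ such that
\begin{equation}\label{eq:good}
\varphi(\nu_j)\ge a_i\ \text{ for all }j,\qquad
\dist\Bigl(\sigma,\sum_jw_j\nu_j\Bigr)\le\eta,\qquad
\hel(\hat X,\sigma)\le\rho_i .
\end{equation}
We claim that a sample of $n_i$ points is $i$-good with probability at least
$p/2^i$. For $i=0$ this is the hypothesis, with $\sigma=\hat X$.

Assume the claim for $i$. Arrange a sample $U$ of $2n_i$ points in pairs
$(U_{l,0},U_{l,1})$, $1\le l\le n_i$. Each $s\in\{0,1\}^{n_i}$ selects a tuple
$U_s=(U_{l,s_l})_l$, which is itself a sample from $\mu$. Let $f(U)$ be the
fraction of strings $s$ for which $U_s$ is $i$-good. Then $\E f(U)\ge p/2^i$ and
$f\le1$. Hence $f(U)\ge p/2^{i+1}$ with probability at least $p/2^{i+1}$. We fix
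such a $U$ and show that it is $(i+1)$-good.

Let $u$ be uniform on $\{0,1\}^{n_i}$, and let $\pi$ be uniform on the strings
with $U_s$ $i$-good. For each of these strings choose $\nu_j^s$ and $\sigma^s$ as
in~\eqref{eq:good}. Apply Lemma~\ref{lem:average} with $V=U\cup B$, $N=4n_i$ and
$\delta=\delta_i$. We obtain $\pi'$ with
\[
\KL(\pi'\|u)=\KL(\pi'\|\pi)+\ln(1/f(U))\le K_i .
\]
Let $\bar\nu_j$, $\bar\sigma$ and $\bar\mu$ be the means of $\nu_j^s$, $\sigma^s$
and $\hat U_s$ under $\pi'$. Each $\bar\nu_j$ is supported on $U\cup B$ and has
$\varphi(\bar\nu_j)\ge a_{i+1}$. Since $w$ does not depend on $s$, (F2) gives
\[
\dist\Bigl(\bar\sigma,\sum_jw_j\bar\nu_j\Bigr)\le\eta,\qquad
\hel(\bar\mu,\bar\sigma)\le\rho_i .
\]
The distribution $\bar\mu$ is the average over $l$ of the law of $U_{l,s_l}$ for
$s\sim\pi'$, and $\hat U$ is the same average for $s\sim u$. By (F1)--(F3),
\[
\hel(\bar\mu,\hat U)^2\le\KL(\bar\mu\|\hat U)
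\le\frac1{n_i}\sum_l\KL(\pi'_l\|u_l)\le\frac{K_i}{n_i}.
\]
Thus $\hel(\hat U,\bar\sigma)\le\rho_{i+1}$, and the claim follows.

Since $\mu$ has finite support, Hoeffding's inequality shows that a sample $X$ of
$n_i$ points has $\hel(\hat X,\mu)>n^{-1/2}$ with probability at most $Ae^{-bn_i}$.
Here $A,b>0$ may depend on $\mu$ and $n$, but not on $i$. For large $i$ this is
less than $p/2^i$. So some $i$-good $X$ has $\hel(\hat X,\mu)\le n^{-1/2}$. Take
its $\nu_j$ and $\sigma$ from~\eqref{eq:good}.

We have $a_i\ge1/2-1/7>1/3$, and hence $\dist(\nu_j,\PP)\le\epsilon$ for all $j$.
By~\eqref{eq:mix}, $\dist(\sigma,\PP_k)\le\eta+\epsilon$. Also
$\hel(\mu,\sigma)\le n^{-1/2}+\rho_i$. Finally, $\ln(4n_t)\le(t+3)\ln n$, so
\[
K_t=O\bigl((t+3)^6(km^2\ln^2n+\ln(1/p))\bigr).
\]
The series $\sum_t(t+3)^32^{-t/2}$ converges, which gives the stated bound
independently of $i$.
\end{proof}

For $0\le\eta<1$, call a sample of $n$ points \emph{$\eta$-splittable} if one can
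delete at most $\eta n$ points and partition the rest into at most $k$ accepted
parts.

\begin{lem}\label{lem:split}
There is an absolute constant $C_1$ with the following property. Suppose that a
sample of $n\ge2$ points from $\mu$ is $\eta$-splittable with probability at least
$\alpha>0$. Then some $\sigma$ satisfies $\dist(\sigma,\PP_k)\le\eta+\epsilon$ and
\[
\hel(\mu,\sigma)\le R(n,\alpha):=C_1\sqrt{\frac{km^2\ln^2n+\ln(1/\alpha)}n}.
\]
In particular, $\dist(\mu,\PP_k)\le\eta+\epsilon+R(n,\alpha)$.
\end{lem}

\begin{proof}
Choose a splitting of each splittable sample. The vector $(r_1,\dots,r_k)$ of part
sizes has at most $(n+1)^k$ values, so one value occurs with probability at least
$p=\alpha(n+1)^{-k}$. Put $w_j=r_j/\sum_ir_i$. Let $\nu_j$ be the empirical
distribution of the $j$-th part, or of any accepted part if $r_j=0$. Then
$\sum_jw_j\nu_j$ is the empirical distribution of the undeleted points, which is
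within $\eta$ of $\hat X$. Apply Lemma~\ref{lem:lift} with $B=\emptyset$, and note
that $k\ln(n+1)=O(km^2\ln^2n)$. The last assertion follows from (F1).
\end{proof}

\subsection{Fractional Helly for more than one piercing}
The conjecture of~\cite{CPRS} asserts in particular the following: if almost all
$k(d+1)$-tuples of a family of convex sets in $\mathbb{R}^d$ are $k$-pierceable,
then $k$ points pierce almost all of the family. No fixed tuple size can have this
property. For every $t$ there is a finite planar family that is not $2$-pierceable
although any $t$ of its members are~\cite{KN}. In that family all $t$-tuples are
$2$-pierceable, while two points always miss a fixed positive fraction.

Once the tuple size may depend on the accuracy, the statement for $k$ points
follows from the statement for one point, in every set system.

\begin{theorem}\label{thm:helly}
Suppose that $(1,\G)$-clustering has an $\epsilon$-tester with $m$ samples. If a
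sample of $n\ge2$ points from $\mu$ can be covered by $k$ shapes with probability
at least $\alpha>0$, then
\[
\sqrt{\out_k(\mu)}\le\sqrt\epsilon+R(n,\alpha).
\]
\end{theorem}

\begin{proof}
A sample covered by $k$ shapes is $0$-splittable. Take $\sigma$ from
Lemma~\ref{lem:split}. Some $k$ shapes leave an uncovered set $A$ with
$\sigma(A)\le\epsilon$. By (F1), $\sqrt{\mu(A)}\le\sqrt\epsilon+R(n,\alpha)$.
\end{proof}

This justifies Algorithm~\ref{alg:cluster}, which never runs the tester for one
cluster.

\medskip
\begin{algorithm}[H]
\KwData{Samples from $\mu$, and the parameters $k,m,\epsilon$.}
\KwResult{Accepts, or returns points that no $k$ shapes cover.}
draw a sample $X$ of $n\ge Ckm^2\epsilon^{-1}\ln^2(2km/\epsilon)$ points\;
\eIf{$k$ shapes cover $X$}{accept\;}{reject and return $X$\;}
\caption{Testing $(k,\G)$-clustering}\label{alg:cluster}
\end{algorithm}

\begin{proof}[ of Theorem~\ref{thm:cluster}(a)]
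If $k$ shapes cover the input, the algorithm always accepts.
By~\eqref{eq:size} with $\gamma=\sqrt\epsilon$ and $\Lambda=0$, we have
$R(n,1/3)\le0.4\sqrt\epsilon$. If the algorithm accepts with probability more than
$1/3$, Theorem~\ref{thm:helly} gives $\out_k(\mu)\le1.96\epsilon$.
\end{proof}

\begin{proof}[ of Theorem~\ref{thm:general}(a)]
Draw $n=\lceil Ckm^2\gamma^{-2}\ln^2(2km/\gamma)\rceil$ points, and accept if the
sample is $(\gamma/2)$-splittable. If $\mu\in\PP_k$, then Lemma~\ref{lem:complete}
and Markov's inequality bound the probability of rejection by
$144km^2/(\gamma n)\le1/3$. Conversely, \eqref{eq:size} gives
$R(n,1/3)\le\gamma/2$. If the probability of acceptance exceeds $1/3$, then
$\dist(\mu,\PP_k)\le\epsilon+\gamma$ by Lemma~\ref{lem:split}.
\end{proof}

As an example, suppose that a class of sets has \emph{colorful Helly number} at
most $c$. This means that from any $c$ finite subfamilies, each with empty
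intersection, one can choose one member each so that the chosen sets have empty
intersection. Every convexity space of bounded Radon number has this property for
some $c$~\cite{HL}.

\begin{cor}
In a class of non-empty sets with colorful Helly number at most $c$,
$k$-pierceability has a one-sided $\epsilon$-tester with
$O_c(k\epsilon^{-3}\ln^2(2k/\epsilon))$ samples.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:cluster}(a), it suffices to test $1$-pierceability with
$O_c(1/\epsilon)$ samples for every $\epsilon$. We use a weighted form of a
matching argument from~\cite{Hol}. Let $\out_1(\mu)>\epsilon$. Every finite
non-intersecting family contains a non-intersecting family of at most $c$ sets.
While the remaining support is non-intersecting, choose such a small family in it
and subtract the largest possible multiple of its uniform distribution. The
support shrinks at each step, and in total more than $\epsilon$ is subtracted.

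Thus $\mu\ge\epsilon\mu_0$, where $\mu_0$ is a mixture of uniform distributions on
non-intersecting families of at most $c$ sets. By the colorful Helly property, $c$
draws from $\mu_0$ have empty intersection with probability at least $c^{-c}$. So
$O_c(1/\epsilon)$ draws from $\mu$ have empty intersection with probability at
least $2/3$.
\end{proof}

\section{Application in Clustering with Outliers}\label{sec:outliers}

\subsection{Estimating the distance}
We first estimate how many points have to be discarded.

\begin{proof}[ of Theorem~\ref{thm:cluster}(b)]
Fix $k$ shapes that are optimal for $\mu$. Hoeffding's inequality, applied to the
set they leave uncovered, gives $\out_k(\hat X)\le\out_k(\mu)+\gamma$ with
probability at least $5/6$.

For the other direction, put $\eta=\out_k(\mu)-\epsilon-\gamma<1$. We may assume
that $\eta\ge0$. If $\out_k(\hat X)\le\eta$, then $X$ is $\eta$-splittable. If this
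had probability at least $1/6$, then Lemma~\ref{lem:split} and~\eqref{eq:size}
would give $\out_k(\mu)\le\eta+\epsilon+\gamma/2$, a contradiction.
\end{proof}

For a general property, a member close to $\hat X$ may put mass on points that
were never sampled. We use Lemma~\ref{lem:resample} to concentrate this mass on
few points. Naming those points is the only step that depends on $|\Omega|$.

\begin{proof}[ of Theorem~\ref{thm:general}(b)]
Let $\tau\in\PP_k$. Couple $X$ with a sample $X'$ from $\tau$ so that each
coordinate differs with probability $\dist(\mu,\tau)$. Split $X'$ as in
Lemma~\ref{lem:complete}. The empirical distribution of an accepted part is within
$\epsilon$ of $\PP$. So~\eqref{eq:mix} gives
$\E\dist(\hat X',\PP_k)\le\epsilon+72km^2/n$. Taking the infimum over $\tau$, we get
\[
\E\dist(\hat X,\PP_k)\le\dist(\mu,\PP_k)+\epsilon+\gamma/2 .
\]
By (F5), the variance of $\dist(\hat X,\PP_k)$ is at most $1/(2n)$. Hence
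$\dist(\hat X,\PP_k)\le\dist(\mu,\PP_k)+\epsilon+\gamma$ with probability at least
$5/6$.

Now put $\eta=\dist(\mu,\PP_k)-\epsilon-\gamma$, and suppose that
$\dist(\hat X,\PP_k)<\eta$ with probability at least $1/6$. For each such $X$,
choose a mixture $\tau=\sum_jw_j\nu_j$ with $\nu_j\in\PP$ and
$\dist(\hat X,\tau)<\eta$. Round $w$ to a probability vector whose entries are
multiples of $1/n$. This moves $\tau$ by at most $k/n\le\gamma/4$.

Write $\nu_j=(1-q_j)\nu_j'+q_j\nu_j''$, where $\nu_j'$ is supported on $X$ and
$\nu_j''$ outside $X$; a term of weight zero is omitted. By
Lemma~\ref{lem:resample} with $r=3m^2$, we can replace $\nu_j''$ by a distribution
on at most $3m^2$ points outside $X$ while keeping $\varphi(\nu_j)\ge2/3-1/6=1/2$.
This replacement does not change $\tau$ on $X$. So it does not change
\[
\dist(\hat X,\tau)=\sum_{y\in X}\max\{\hat X(y)-\tau(y),0\}.
\]
All the $\nu_j$ are now supported on $X\cup B$, where $B$ is the set of entries of
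some tuple in $\Omega^{3km^2}$. In particular $|B|\le n$.

By the pigeonhole principle, one pair $(w,B)$ occurs with probability at least
\[
p=\tfrac16(n+1)^{-k}|\Omega|^{-3km^2}.
\]
Apply Lemma~\ref{lem:lift} with $\eta+\gamma/4$ in place of $\eta$, and
use~\eqref{eq:size} with $\Lambda=\ln|\Omega|$. We obtain
$\dist(\mu,\PP_k)\le\eta+\gamma/4+\epsilon+\gamma/2$. This contradicts the
definition of $\eta$.
\end{proof}

\subsection{Finding the clusters}
Shapes that are optimal for a sample need not be good for the input. We therefore
restrict the search to a short list of shapes, fixed in advance.

\begin{lem}\label{lem:list}
Let $|\Omega|=N\ge2$, and suppose that $(1,\G)$-clustering has an
$\epsilon$-tester with $m$ samples. There is a list $\CC\subseteq\G$ with
$\ln|\CC|=O(m^2\ln^2N)$ such that every distribution $\nu$ supported in one shape
has $\nu(G)\ge1-2\epsilon$ for some $G\in\CC$.
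\end{lem}

\begin{proof}
Say that a set $A\subseteq\Omega$ \emph{serves} $\nu$ if $\nu(A)\ge1-2\epsilon$.
The sets that serve $\nu$ are determined by the position of $\nu$ relative to $2^N$
hyperplanes in $\mathbb{R}^N$. There are $2^{O(N^2)}$ such positions. So it is
enough to serve a fixed collection of $2^{O(N^2)}$ representatives from $\PP$.

Let $\pi$ be uniform on the representatives not yet served.
Lemma~\ref{lem:average}, with $k=1$ and $\delta=1/4$, gives $\pi'$ with
$\KL(\pi'\|\pi)\le K:=4m^2\ln^2N$ whose mean $\bar\nu$ has
$\varphi(\bar\nu)\ge5/12$. Hence some shape $G$ has $\bar\nu(G)\ge1-\epsilon$. By
Markov's inequality, the representatives served by $G$ have $\pi'$-measure at
least $1/2$. By (F4), their $\pi$-measure is at least $e^{-2K}/4$. Add $G$ to $\CC$
and repeat. All representatives are served after $O(N^2e^{2K})$ steps.
\end{proof}

\begin{algorithm}[H]
\KwData{Samples from $\mu$, and the list $\CC$ of Lemma~\ref{lem:list}.}
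\KwResult{$k$ shapes.}
draw $n=\lceil Ckm^2\gamma^{-2}\ln^2|\Omega|\rceil$ points\;
return $k$ members of $\CC$ whose union contains the most sample points\;
\caption{$(k,\G)$-clustering with outliers}\label{alg:find}
\end{algorithm}

\begin{proof}[ of Theorem~\ref{thm:find}]
Split the mass covered by $k$ optimal shapes into $k$ disjoint pieces, each lying
in one shape. Apply Lemma~\ref{lem:list} to each non-zero piece, after normalizing
it. This gives $k$ members of $\CC$ that leave at most $\out_k(\mu)+2\epsilon$
uncovered. By Hoeffding's inequality and a union bound, with probability at least
$2/3$ the sample estimates the masses of all $|\CC|^k$ unions within $\gamma/2$.
The output of Algorithm~\ref{alg:find} then loses at most a further $\gamma$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
Both constructions hide parity conditions in many small cells.

\begin{lem}\label{lem:parity}
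Let each of $D$ cells hold an independent random string in $\{0,1\}^\ell$, where
$\ell\ge2$. In the \emph{even case} all strings are uniform among those of even
parity, and in the \emph{odd case} among those of odd parity. Suppose that each
draw picks a uniform cell, independently of the strings, and reveals at most one of
its bits, at a position also independent of the strings. Then $D^{1-1/\ell}/3$
draws do not suffice to identify the case with probability $2/3$.
\end{lem}

\begin{proof}
Any $\ell-1$ bits of a string are uniform in both cases. So the two experiments can
be coupled to agree unless some cell is picked at least $\ell$ times. With
$n\le D^{1-1/\ell}/3$ draws, this has probability at most
$n^\ell D^{1-\ell}\le1/9$.
\end{proof}

To analyze the testers we use samples of Poisson size, whose restrictions to
disjoint sets are independent. Truncating the total number of draws at $20$ times
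its mean changes each probability by at most $1/20$.

\begin{proof}[ of Theorem~\ref{thm:lower}(a)]
The domain consists of $k/2$ groups, each with $N$ cells. A cell has elements
$x_i^0,x_i^1,y_i^0,y_i^1$ for $i\in\mathbb{Z}_\ell$. Join $x_i^0$ to $x_i^1$, and
join $y_i^b$ to both $x_i^0$ and $x_{i+1}^b$. The resulting graph has maximum
degree $4$. The shapes are the non-empty independent sets that lie in one group.

\emph{One cluster.} The tester rejects when it sees two different groups or both
ends of an edge. Let $\out_1(\mu)>\epsilon$. If no group has mass at least
$1-\epsilon/2$, then two draws lie in different groups with probability at least
$\epsilon/2$. Otherwise consider such a group. For each of its edges $e$, let $q_e$
be the mass of the lighter end. Deleting all lighter ends leaves an independent
set, so $\sum_eq_e\ge\epsilon/2$. The edges split greedily into $7$ matchings.
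Hence some matching $M$ has $\sum_{e\in M}q_e\ge\epsilon/14$, and $|M|\le2\ell N$.

Take a Poisson sample with mean size $s=\sqrt{2\ell N}$. The edges of $M$ are seen
independently, each with probability at least
$(1-\exp(-sq_e))^2\ge\min\{1,sq_e\}^2/4$. By Cauchy--Schwarz, these probabilities
sum to at least $(\epsilon/14)^2/4$. So $O(\epsilon^{-2})$ repetitions give an
$\epsilon$-tester.

\emph{Many clusters.} In a cell holding the string $z$, select all the elements
$x_i^b$ and the elements $y_i^{z_i}$. Let $\mu$ be uniform on the selected elements
of all cells. In a proper $2$-coloring of one cell, $x_i^0$ and $x_{i+1}^0$ have
different colors exactly when $z_i=1$. So the selected part of a cell is
$2$-colorable if and only if $z$ is even.

In the even case, $\out_k(\mu)=0$. In the odd case, any $k$ shapes give at most two
shapes to at least a third of the groups. Each cell of such a group has an
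uncovered element among its $3\ell$ selected ones. Thus
$\out_k(\mu)\ge1/(9\ell)$. Apply Lemma~\ref{lem:parity} with $D=kN/2$.
\end{proof}

\begin{proof}[ of Theorem~\ref{thm:lower}(b)]
The domain consists of a symbol $\bot$ and $k$ groups. Each group has $N$ blocks,
and each block has $L$ cells. A block contains two \emph{classes} of elements:
\begin{itemize}
\item \emph{data} $(c,i,b)$, where $c$ is one of its cells, $i\le\ell$ and
$b\in\{0,1\}$;
\item \emph{certificates} $Z$, which assign an even string $Z^c$ to each of its
cells.
\end{itemize}
Hence $|\Omega|=1+kN(2\ell L+2^{(\ell-1)L})$ and $\ln|\Omega|=\Theta_\ell(L)$. Two
elements of one block \emph{conflict} if they are different certificates, or if
they are $Z$ and $(c,i,b)$ with $Z_i^c\ne b$. A distribution belongs to $\PP$ if it
lies in one group, gives mass $1/(2N)$ to each of that group's classes, and has no
conflict in its support.

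\emph{Testing.} Put $\xi=\epsilon/17$. The tester rejects when it sees $\bot$, two
groups or a conflict. It also tests, at distance $\xi$, whether the class index is
uniform on its $2N$ values, with $\bot$ assigned an arbitrary index. This takes
$O_\xi(\sqrt N)$ samples~\cite[Chapter 11]{Gol}. Members of $\PP$ are accepted with
probability at least $2/3$.

Let $\dist(\mu,\PP)>\epsilon$. We may assume that some group has mass at least
$1-\xi$ and that the class index is within $\xi$ of uniform, since otherwise the
tester rejects with probability at least $2/3$. Condition $\mu$ on that group and
rescale each class to mass $1/(2N)$, filling empty classes arbitrarily. The result
$\mu^*$ is within $3\xi$ of $\mu$.

Call a block of this group \emph{light} if one of its classes has $\mu$-mass below
$1/(4N)$, and \emph{heavy} otherwise. There are at most $12\xi N$ light blocks, and
$\mu\ge\mu^*/2$ on heavy blocks. For a heavy block $\beta$, let $\kappa_\beta$ be
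the probability that two draws from $\mu^*$, conditioned on $\beta$, conflict.

Certificates carry half the mass of $\beta$. So some certificate $Z$ conflicts with
at most a $2\kappa_\beta$ fraction of that mass. Move the conflicting mass, within
its class, to $Z$ or to data that agree with $Z$. Replace the light blocks
entirely. This produces a member of $\PP$, so
\[
17\xi<\dist(\mu,\PP)\le3\xi+12\xi+\frac2N\sum_\beta\kappa_\beta .
\]
Therefore $\sum_\beta\kappa_\beta\ge\xi N$.

Take a Poisson sample from $\mu$ with mean size $2\sqrt N$. By thinning, it
contains, independently for each heavy block $\beta$, a Poisson number with mean
$N^{-1/2}$ of draws from $\mu^*$ conditioned on $\beta$. This number is at least
two with probability at least $1/(6N)$. So a conflict appears with probability at
least $1-e^{-\xi/6}$, and $O(1/\xi)$ repetitions suffice.

\emph{Estimation.} Let each cell $c$ hold a string $z^c$. Let $\mu$ give mass $1/2$
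to $\bot$ and spread the rest uniformly over the data $(c,i,z_i^c)$ of all $kNL$
cells. In the even case, moving the mass of $\bot$ evenly to the true certificates
gives a member of $\PP_k$. So $\dist(\mu,\PP_k)\le1/2$.

In the odd case, let $\tau\in\PP_k$. At least half of the groups carry at most one
component of $\tau$. In each cell of such a group, $\tau$ vanishes on one of the
$\ell$ data elements used by $\mu$, because certificates contain only even strings.
It also vanishes on $\bot$. Hence $\dist(\mu,\tau)\ge1/2+1/(4\ell)$. An estimate
within $1/(10\ell)$ identifies the case, so Lemma~\ref{lem:parity} applies with
$D=kNL$.
\end{proof}

\section{Conclusion and Open Problems}
A sample-based tester for one cluster yields a tester for $k$ clusters and an
estimator for the fraction of outliers, for every family of shapes. The cost is
nearly linear in $k$ and nearly quadratic in the original sample size, and these
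exponents are optimal. The same holds for estimating the distance to mixtures of
any testable distribution property on a finite domain, with a further factor
$\log|\Omega|$ whose exponent is also optimal.

We leave three questions open. What is the best dependence on $\epsilon$ and
$\gamma$? Can the factor $\ln^2|\Omega|$ in Theorem~\ref{thm:find} be reduced to
$\ln|\Omega|$? Finally, which geometric conditions on the shapes make the cost
linear in $m$ rather than quadratic?

\end{document}
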